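\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{asu}{Assumption}
\newtheorem{defi}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\title{A Short Proof of Adaptivity for Active Learning\\ with Smooth Decision Boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Locatelli, Carpentier and Kpotufe showed that an active learner can estimate a H\"older decision boundary at the minimax rate, up to logarithms, while knowing neither its smoothness nor the noise exponent. We obtain the same guarantee, with the same inputs and the same logarithmic factor, from a simpler strategy with a short analysis. The learner brackets the boundary on vertical lines, using sample sizes fixed in advance, and then follows the smoothest functions that pass through all the brackets. The proof uses only Hoeffding's inequality, a two-case induction and Lagrange's interpolation formula.
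\end{abstract}

\section{Introduction}

An active learner chooses the points at which it observes labels, and can therefore spend its budget near the decision boundary. Castro and Nowak \cite{CN} quantified the benefit for \emph{boundary fragments}, where the two classes in $[0,1]^d$ are separated by the graph of a function $g^*$. Their rates depend on the smoothness $\alpha$ of $g^*$ and on a noise exponent $\kappa$, and their strategy needs both values. Yan, Chaudhuri and Javidi \cite{YCJ} removed the need for $\kappa$ when $\alpha$ and a target accuracy are given. The main theorem of Locatelli, Carpentier and Kpotufe \cite[Theorem~1]{LCK} removes the need for both: $n$ labels suffice to estimate $g^*$ uniformly within order $(\log^3(n)/n)^{\alpha/(2\alpha(\kappa-1)+d-1)}$.

The proof in \cite{LCK}, the only one we know of, analyses three nested procedures. The innermost is a line-search based on sequential tests, whose stopping times must be bounded. The second is given a guess of $\alpha$. It refines a grid until the budget runs out, interpolates, and surrounds the interpolant by a calibrated abstention band. The third runs the second afresh for about $\log^2 n$ guesses and merges the labelled regions.

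We prove the same bound for a different strategy, whose sampling ignores smoothness altogether. Step $k$ of a search on the $i$-th line receives a number of labels given by one formula in $i$ and $k$. There are then no stopping times or random depths to control. A single set of brackets serves every $\alpha$, so there are also no repeated runs, abstention bands or aggregation. The right grid size and the interpolation appear only in the analysis.

\medskip\noindent
{\bf Ideas from related work.}
The reduction to vertical lines and the use of Lagrange polynomials are due to \cite{CN}. Working over dyadic grids and exploiting the nesting of H\"older classes follows \cite{LCK,LCK17}, and the second idea goes back to Lepski's method \cite{LS}. Repeating each query of a binary search is a standard defence against noise \cite{KK,N}, and noisy searches for the two ends of a confidence interval appear, for private medians, in \cite{DGMSS}. Harmonic division of a budget is used to avoid tuning in bandits and optimization \cite{ABM,BGV}. Selecting the smoothest function in a confidence region is a principle of Davies, Kovac and Meise \cite{DKM} in passive regression. Our contribution is to combine these devices so that one round of sampling adapts to $\alpha$ and $\kappa$ together.

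\section{Setting}

The model and the assumptions are those of \cite{LCK}. Throughout, $d\ge2$, and we write $x=(\tilde x,x_d)\in[0,1]^{d-1}\times[0,1]$.

\subsection{The Active Learning Setting}

Let $(X,Y)$ take values in $[0,1]^d\times\{0,1\}$, and let $\eta(x)=\mathbb E[Y\mid X=x]$. The learner makes at most $n$ requests. Each names a point $x$, chosen in view of the past, and is answered by a fresh Bernoulli label of mean $\eta(x)$. The Bayes classifier is $f^*=\mathbf 1\{\eta\ge1/2\}$, and a classifier $f$ has excess risk
\[
\mathcal E(f)=\int_{\{f\ne f^*\}}|1-2\eta|\,d\mathbb P_X .
\]

\subsection{The Nonparametric Setting}

Floors and ceilings have their usual meaning. For $\beta>0$, let $T^\beta_y g$ be the Taylor polynomial of $g$ at $y$ of degree $\lceil\beta\rceil-1$.

\begin{defi}[H\"older class]
The class $\Sigma(\lambda,\alpha)$ consists of the functions $g:[0,1]^{d-1}\to[0,1]$ with $\lceil\alpha\rceil-1$ continuous derivatives such that
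\[
|g(z)-T^\beta_y g(z)|\le\lambda\|z-y\|_\infty^\beta
\qquad\text{for all $y,z$ and all $0<\beta\le\alpha$.}
\]
\end{defi}

By definition, these classes shrink as $\alpha$ grows.

\begin{asu}[Smooth boundary]\label{asuH}
For some $\alpha>0$, $\lambda\ge1$ and $g^*\in\Sigma(\lambda,\alpha)$, we have $\eta(x)\ge1/2$ if and only if $x_d\ge g^*(\tilde x)$.
\end{asu}

\begin{asu}[Noise]\label{asuT}
For some $c>0$ and $\kappa\ge1$, every $x$ satisfies $|\eta(x)-1/2|\ge c\,|x_d-g^*(\tilde x)|^{\kappa-1}$.
\end{asu}

Decreasing $c$ preserves Assumption~\ref{asuT}, so we take $c\le1$. The learner is given $\lambda$, but not $\alpha$, $\kappa$ or $c$.

\section{Main Results}

\subsection{Adaptive Algorithm}

Our guarantee holds with probability $1-2\delta$, so only $0<\delta\le1/2$ is of interest. For $h=1,\frac12,\frac14,\dots$, let $G_h=\{0,h,\dots,1-h\}^{d-1}$. These grids are nested, so we can list their points as $z_1,z_2,\dots$ in such a way that $G_h=\{z_i:i\le h^{1-d}\}$. Set
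\begin{equation}\label{eq:m}
L=\log_2(n/\delta)\ge1,\qquad
m_{i,k}=\Big\lfloor\frac{n}{2i(k+L)^2}\Big\rfloor\qquad(i,k\ge1).
\end{equation}
A \emph{batch} of size $m$ at $x$ is the average of $m$ fresh labels requested at $x$.

\begin{algorithm}[ht]
\caption{Bracket the boundary, then fit}\label{alg}
\begin{algorithmic}
\STATE {\bf Input:} $n,\delta,\lambda$
\STATE {\bf Initialization:} $[a_i,b_i]=[0,1]$ for all $i$
\FOR{$i=1,\dots,n$}
\FOR{$k=1,2,\dots$ as long as $m_{i,k}\ge1$}
\STATE Take batches $u$ at $(z_i,a_i+2^{-k})$ and $v$ at $(z_i,b_i-2^{-k})$, each of size $m_{i,k}$
\STATE If $u<1/2-\sqrt{L/m_{i,k}}$, set $a_i\gets a_i+2^{-k}$
\STATE If $v>1/2+\sqrt{L/m_{i,k}}$, set $b_i\gets b_i-2^{-k}$
\ENDFOR
\ENDFOR
\STATE {\bf Output:} the boundary $\hat g_n$ of \eqref{eq:est} and the classifier $\hat f_n(x)=\mathbf 1\{x_d\ge\hat g_n(\tilde x)\}$
\end{algorithmic}
\end{algorithm}

In Algorithm~\ref{alg}, each end of a bracket tries steps of length $\frac12,\frac14,\dots$ and takes a step only when the labels show that it is safe. Since $\sum_k2^{-k}=1$, all requests lie in the cube. Once sampling is over, let
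\begin{equation}\label{eq:est}
F_\beta=\{g\in\Sigma(\lambda,\beta):a_i\le g(z_i)\le b_i\text{ for all }i\},
\qquad
\hat g_n(\tilde x)=\sup_{\beta>0:\,F_\beta\ne\emptyset}\ \inf_{g\in F_\beta}g(\tilde x),
\end{equation}
with $\hat g_n=0$ if every $F_\beta$ is empty. The sets $F_\beta$ shrink as $\beta$ grows, so one may think of $\hat g_n$ as the lower envelope of the smoothest functions that fit the brackets.\footnote{Each $F_\beta$ is equicontinuous, so $\hat g_n$ is lower semicontinuous. It depends on finitely many binary labels, so no measurability issue arises.} Section~\ref{sec:rem} gives a variant that is evaluated by linear programming.

\subsection{Adaptive Rates}

\begin{thm}\label{thm:main}
Let $n\ge1$ and $0<\delta\le1/2$, and suppose that Assumptions~\ref{asuH} and~\ref{asuT} hold. Put $\gamma=2\alpha(\kappa-1)+d-1$. Algorithm~\ref{alg} requests at most $n$ labels and, with probability at least $1-2\delta$,
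\[
\|\hat g_n-g^*\|_\infty\le\Delta_n:=C\,\lambda^{(d-1)/\gamma}\Big(\frac{\log_2^3(n/\delta)}{n}\Big)^{\alpha/\gamma},
\]
where $C=2^{\alpha+2}\lceil\alpha\rceil^{d\lceil\alpha\rceil}\big(4(\alpha+2)/c\big)^{2\alpha/\gamma}$ is independent of $\lambda$, $n$ and $\delta$.
\end{thm}

This is the bound of \cite[Theorem~1]{LCK}, where $\alpha$ is restricted to $[\lfloor\log n\rfloor^{-1},\lfloor\log n\rfloor]$. The proof, in Appendix~\ref{pf:main}, treats all $\alpha>0$ and $\kappa\ge1$ at once. Since $\hat f_n$ and $f^*$ agree wherever $|x_d-g^*(\tilde x)|>\|\hat g_n-g^*\|_\infty$, the risk bound of \cite[Corollary~1]{LCK} follows as well.

\begin{cor}
Suppose also that, for some $C',\kappa',\Delta_0>0$ and all $0\le\Delta\le\Delta_0$,
\[
\int_{|x_d-g^*(\tilde x)|\le\Delta}|1-2\eta|\,d\mathbb P_X\le C'\Delta^{\kappa'}.
\]
If $\Delta_n\le\Delta_0$, then $\mathcal E(\hat f_n)\le C'\Delta_n^{\kappa'}$ with probability at least $1-2\delta$.
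\end{cor}

\section{Analysis}

Theorem~\ref{thm:main} rests on two deterministic lemmas, one about smoothness and one about the search on a line.

\subsection{From a Grid to the Whole Boundary}

Smooth functions that are close on a grid are close everywhere. Bounds of this kind are known as sampling inequalities \cite{RSZ}. We prove the one we need in Appendix~\ref{pf:grid}.

\begin{lem}\label{lem:grid}
Let $f,g\in\Sigma(\lambda,\alpha)$ with $\lambda\ge1$, and let $r=\lceil\alpha\rceil$. For every $h\in\{1,\frac12,\frac14,\dots\}$,
\[
\|f-g\|_\infty\le r^{r(d-1)}\Big(\max_{G_h}|f-g|+2\lambda(rh)^\alpha\Big).
\]
\end{lem}

\subsection{Bracketing One-Dimensional Thresholds}

Call a batch of size $m$ at $x$ \emph{accurate} if it lies within $\sqrt{L/m}$ of $\eta(x)$. Let $\xi$ be the event that all batches of Algorithm~\ref{alg} are accurate.

\begin{lem}\label{lem:line}
Under Assumptions~\ref{asuH} and~\ref{asuT}, the following hold on $\xi$ for every $i$.
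\begin{enumerate}
\item[(a)] The final bracket $[a_i,b_i]$ contains $g^*(z_i)$.
\item[(b)] Let $\epsilon>0$ and $K\in\mathbb N$. If $m_{i,k}>4L/(c\epsilon^{\kappa-1})^2$ for all $k\le K$, then both $a_i$ and $b_i$ are within $\epsilon+2^{-K}$ of $g^*(z_i)$.
\end{enumerate}
\end{lem}

In ordinary bisection, a test too close to the threshold is inconclusive and blocks the search. This is why \cite{YCJ,LCK} sample three points until a conclusion is reached. When the two ends move separately, an inconclusive test does no harm: the end that stays put was already within one step, plus $\epsilon$, of the threshold.

\subsection{Remarks on the Procedure}\label{sec:rem}

{\bf The allocation.} The factor $1/i$ in \eqref{eq:m} gives each line of $G_h$, up to logarithms, at least the share it would receive if the whole budget were spent on $G_h$. This holds for all $h$ simultaneously. The factor $(k+L)^{-2}$ is summable, yet stays of order $L^{-2}$ during the $O(\alpha\log n)$ steps that matter. The depth of the search therefore need not be tuned to $\alpha$.

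\medskip\noindent
{\bf Computation.} Formula \eqref{eq:est} optimizes over function classes. It can be replaced by a finite computation on the same brackets, in the manner of the interval-intersection rule of \cite{GN}. Let $J=\lceil L\rceil$ and $B=\{j/J:1\le j\le J^2\}$, and fix $\tilde x$. For $\beta\in B$, let $V_\beta$ be the set of values $p(\tilde x)$ of the polynomials $p$ of degree less than $\beta$ that satisfy
\begin{equation}\label{eq:lp}
a_i-\lambda\|z_i-\tilde x\|_\infty^\beta\le p(z_i)\le b_i+\lambda\|z_i-\tilde x\|_\infty^\beta\qquad(i\le n).
\end{equation}
This set is a closed interval, found by two linear programs. Starting from $[0,1]$, intersect the $V_\beta$ in increasing order of $\beta$, and return the left end of the last nonempty intersection. For $\alpha\in[1/J,J]$, which includes the range in \cite{LCK}, this estimate satisfies Theorem~\ref{thm:main} with $2C$ in place of $C$. The verification is in Appendix~\ref{pf:lp} and is not needed for the theorem.

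\section*{Conclusion}

In the boundary fragment model, adaptation can be separated from sampling. A fixed allocation produces brackets that are valid whatever the parameters, and narrow on the grid that the parameters single out. The smoothest fit to these brackets then attains the rate of \cite{LCK}.

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:line}}

\begin{proof}
Write $\theta=g^*(z_i)\in[0,1]$. On $\xi$, the lower end moves only to points where $\eta<1/2$, and the upper end only to points where $\eta>1/2$. Assumption~\ref{asuH} gives (a).

For (b), let $a^{(k)}$ be the lower end after step $k$. We show by induction that
\[
\theta-a^{(k)}\le\epsilon+2^{-k}\qquad(0\le k\le K).
\]
For $k=0$ this holds because $\theta\le1$. If the lower end moves at step $k$, then
$\theta-a^{(k)}\le\epsilon+2^{-(k-1)}-2^{-k}=\epsilon+2^{-k}$.
If it does not move, then the tested height is $t=a^{(k)}+2^{-k}$, and accuracy of the batch gives
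\[
\eta(z_i,t)\ge\tfrac12-2\sqrt{L/m_{i,k}}>\tfrac12-c\epsilon^{\kappa-1}.
\]
By Assumptions~\ref{asuH} and~\ref{asuT}, this rules out $t\le\theta-\epsilon$, and the induction is complete. Steps after $K$ can only raise the lower end, so $0\le\theta-a_i\le\epsilon+2^{-K}$. The upper end is symmetric.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:grid}}\label{pf:grid}

\begin{proof}
If $rh>1$, the right side exceeds $1$ and there is nothing to prove. Otherwise fix $\tilde x$. Each coordinate $\tilde x_j$ lies in an interval $[s,s+rh]$ with $s\in\{0,h,\dots,1-rh\}$. Let $N_j=\{s,s+h,\dots,s+(r-1)h\}$. Then $N=\prod_jN_j$ consists of $r^{d-1}$ points of $G_h$, all within $rh$ of $\tilde x$. For a polynomial $q$ of degree less than $r$, Lagrange's formula in each variable reads
\[
q(\tilde x)=\sum_{y\in N}q(y)\prod_{j=1}^{d-1}\ \prod_{t\in N_j\setminus\{y_j\}}\frac{\tilde x_j-t}{y_j-t}.
\]
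Each term has $(d-1)(r-1)$ fractions, each at most $r$ in absolute value. Hence
\begin{equation}\label{eq:poly}
|q(\tilde x)|\le r^{r(d-1)}\max_N|q|.
\end{equation}
Apply this to $q=T^\alpha_{\tilde x}f-T^\alpha_{\tilde x}g$, for which $q(\tilde x)=f(\tilde x)-g(\tilde x)$ and $|q|\le|f-g|+2\lambda(rh)^\alpha$ on $N$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}

\begin{proof}
{\bf Budget and confidence.} We have $\sum_{i\le n}1/i\le1+\ln n\le L$ and $\sum_{k\ge1}(k+L)^{-2}\le1/L$. The number of labels is therefore $2\sum_{i,k}m_{i,k}\le n$.

Hoeffding's inequality \cite{H} states that an average of $m$ independent $[0,1]$-valued variables deviates from its mean by more than $t$ with probability at most $2e^{-2mt^2}$. Given the past, each batch is thus inaccurate with probability at most $2e^{-2L}\le2\delta/n$. There are at most $n$ batches, so $\mathbb P(\xi)\ge1-2\delta$. From now on we work on $\xi$.

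\medskip\noindent
{\bf One grid has narrow brackets.} Let $r=\lceil\alpha\rceil$, $A=16(\alpha+2)^2/c^2$ and
\[
\epsilon=\lambda^{(d-1)/\gamma}\Big(\frac{AL^3}{n}\Big)^{\alpha/\gamma},
\qquad\text{so that}\qquad
n\Big(\frac{\epsilon}{\lambda}\Big)^{(d-1)/\alpha}=\frac{AL^3}{\epsilon^{2(\kappa-1)}} .
\]
Then $\Delta_n=2^{\alpha+2}r^{rd}\epsilon$. Both $\hat g_n$ and $g^*$ take values in $[0,1]$, so we may assume $\epsilon<1$. Choose $h\in\{1,\frac12,\frac14,\dots\}$ and $K$ by
\[
(\epsilon/\lambda)^{1/\alpha}\le h<2(\epsilon/\lambda)^{1/\alpha},
\qquad K=\lceil\log_2(1/\epsilon)\rceil .
\]
Since $\lambda,A,L,\gamma\ge1$, we have $\epsilon\ge n^{-\alpha}$, and so $K+L\le(\alpha+2)L$. For $i\le h^{1-d}$ and $k\le K$, it follows that
\begin{equation}\label{eq:enough}
\frac{n}{2i(k+L)^2}\ge\frac{n(\epsilon/\lambda)^{(d-1)/\alpha}}{2(\alpha+2)^2L^2}
=\frac{8L}{(c\epsilon^{\kappa-1})^2}\ge1 .
\end{equation}
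As $\lfloor t\rfloor>t/2$ for $t\ge1$, Lemma~\ref{lem:line}(b) applies. For every $z_i\in G_h$, the whole bracket $[a_i,b_i]$ therefore lies within $2\epsilon$ of $g^*(z_i)$.

\medskip\noindent
{\bf The smoothest fit is accurate.} By Lemma~\ref{lem:grid}, every $g\in F_\alpha$ now satisfies
\[
\|g-g^*\|_\infty\le r^{r(d-1)}\big(2\epsilon+2(2r)^\alpha\epsilon\big)\le\Delta_n .
\]
By Lemma~\ref{lem:line}(a), $F_\alpha$ contains $g^*$. It is thus nonempty, and $\hat g_n\ge\inf_{g\in F_\alpha}g\ge g^*-\Delta_n$ pointwise. Since the sets $F_\beta$ are nested, every nonempty $F_\beta$ contains a member of $F_\alpha$, so $\inf_{g\in F_\beta}g\le g^*+\Delta_n$. Taking the supremum over $\beta$ gives $\hat g_n\le g^*+\Delta_n$.
\end{proof}

\subsection{Proof for the Variant of Section~\ref{sec:rem}}\label{pf:lp}

\begin{proof}
Keep the notation above and work on $\xi$. We may assume $\epsilon<1$ and $rh\le1$, since otherwise $\Delta_n\ge1$. By \eqref{eq:enough}, $h^{1-d}\le n$. So \eqref{eq:lp} constrains every point of $G_h$, and $h\ge1/n$.

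Let $\beta$ be the largest element of $B$ not exceeding $\alpha$. Then $\alpha-\beta\le1/L$, whence $h^\beta\le n^{1/L}h^\alpha\le2h^\alpha$. For each $\beta'\le\beta$ in $B$, the polynomial $T^{\beta'}_{\tilde x}g^*$ shows that $g^*(\tilde x)\in V_{\beta'}$. The returned value therefore lies in $V_\beta$, and equals $p(\tilde x)$ for some $p$ satisfying \eqref{eq:lp}. The polynomial $q=p-T^\beta_{\tilde x}g^*$ has degree less than $r$, and on the set $N$ of Appendix~\ref{pf:grid},
\[
|q|\le2\epsilon+2\lambda(rh)^\beta\le2\epsilon+4(2r)^\alpha\epsilon .
\]
By \eqref{eq:poly}, $|p(\tilde x)-g^*(\tilde x)|\le2\Delta_n$.
\end{proof}

\end{document}
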